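\documentclass[12pt, hidelinks]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathop{\bf E{}}}
\newcommand{\Prob}{\mathop{\bf P{}}}
\newcommand{\lb}{\underline{b}}

\title{The Price of Permissionless Entry in Intent-Based Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Intent markets sell the right to fill a user's order to \emph{solvers}, often by Dutch auction. When solvers pay to enter and to search for prices, admitting more of them can hurt the user, which is an argument for keeping a whitelist. We bound this effect for arbitrary entry and search technologies, assuming that whitelisted solvers are risk neutral, have independent private values, and invest unobserved. Suppose that $k\ge2$ identical whitelisted solvers play symmetrically and that opening the market does not raise their costs. Then the user keeps at least a fraction $(3k-4)/(4k-4)$ of the expected price improvement against any newcomers whose bids are independent of the incumbents' draws, even dominant or colluding ones. This constant is tight for every $k$. For heterogeneous whitelists we prove a fraction $\max\{3/4-9\sigma,\,(1-\sigma)^5/18\}$, provided that in both markets no whitelisted solver has a share above $\sigma$ at any price (with a condition on atoms). If opening does raise costs through congestion, these two bounds fall by at most $3/2$ times the total cost increase. No positive fraction is guaranteed in a second price auction, or when the whitelist shelters a dominant solver.
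\end{abstract}

\section{Introduction}

In an intent market, a user states a trade and solvers compete to execute it at a better price than the public market offers. Solvers must first pay for infrastructure, inventory, and search, and they only do so if they expect to win often enough. Competition therefore works in two directions: it raises the bids made with given prices, and it lowers the investment that produces those prices.

\paragraph{Whitelists.}
Chitra, Kulkarni, Pai, and Diamandis~\cite{CKPD24} studied this tension in the Dutch auction used by UniswapX, whose solver role was permissioned when they wrote. For the price distribution $F(p,e)=p^e$ and a quadratic, congestive cost of effort $e$, they showed that a planner acting for the user may want to limit entry. They left open when this happens more generally. A planner seldom knows the solvers' technology, and knows even less about who would arrive if the whitelist were lifted. We therefore ask: \emph{how much can the user lose when the market is opened, over all technologies and all newcomers?}

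\paragraph{An example.}
Two whitelisted solvers can each pay $1/4$ to find a price that beats the public one by $1$. In the symmetric equilibrium each pays with probability $3/4$, and the user gains $9/16$ in either a Dutch or a second price auction. Now admit a solver who has the better price for free. In a second price auction the other two stop searching, and the user gains nothing. In a Dutch auction the newcomer pays its own bid, and low bids invite the others back. There is an equilibrium in which all three bid with CDF $1/(2\sqrt{1-b})$ on $[0,3/4]$, with the first two staying out instead of bidding zero. The user gains $1/2$, so the loss is real but limited.

\paragraph{Entry restrictions without blockchains.}
It has long been known that revenue can fall with the number of potential bidders when entry is costly~\cite{Sam85,LS94,LZ09}, and that research contests can be best run with two contestants~\cite{FM99,CG03}. Gershkov et al.~\cite{GMSZ21} study optimal auctions when bidders invest in their values. Ke, Kubitz, and Liu~\cite{KKL26} recently compared open entry with caps imposed after bidders declare interest, in a model with uniform signals. The closest result on excluding a different kind of bidder is that of Jehiel and Lamy~\cite{JL20}: with one sure bidder and endogenous entrants, excluding the sure bidder always benefits a second price seller. Klemperer~\cite{Kle02} argues informally that pay-your-bid formats are less exposed to such deterrence. These works determine the direction of the effect in particular models. We are not aware of an earlier bound on its size that holds for all technologies.

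\paragraph{Worst-case analysis.}
Bulow and Klemperer~\cite{BK96} and Hartline, Hoy, and Taggart~\cite{HHT14} give revenue guarantees from competition when value distributions are fixed and regular. Here the distributions are chosen by the bidders, need not be regular, and change when the market opens. We borrow two ideas from~\cite{HHT14}: bounding rival bids through a bidder's equilibrium utility, and the assumption of duplicate bidders. Our pairing of a variational inequality with a pointwise inequality follows the analysis of selfish routing~\cite{RT02,CSS08}, where Braess's paradox with affine latencies also costs a factor of $4/3$.

\paragraph{This paper.}
We compare a closed and an open Dutch auction for one order, with independent private values and unobserved investments. In the absence of congestion, we have the following results.

First, if the market grows from $k\ge 2$ to $n$ identical solvers who play symmetrically, the user keeps a fraction $(1-1/k)/(1-1/n)$ of the price improvement (Theorem~\ref{thm:identical}). This is tight for every $k$ and $n$.

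Second, if the $k$ whitelisted solvers play symmetrically and the newcomers are arbitrary, the fraction is $(3k-4)/(4k-4)$ (Theorem~\ref{thm:main}). This is our main result. The fraction rises from $1/2$ to $3/4$ with $k$ and is tight for every $k$.

Third, symmetry can be replaced by a bound $\sigma<1$ on each whitelisted solver's share at every price, in both markets. The fraction is then positive, and the best possible one is $3/4-\Theta(\sigma)$ for small $\sigma$ (Theorem~\ref{thm:hetero}).

Congestion enters each bound as an additive term, linear in the cost increase. Within this model, a whitelist can thus improve prices by a large factor only if it prevents substantial congestion or if the share condition fails.

\section{A model of closed and open markets}\label{sec:model}

A user can trade at a public price $p^*$, and we measure all prices as improvements over $p^*$. A solver's \emph{value} $V\ge0$ is the improvement that it can source. It abstains or submits a bid $B\in[0,V]$, and earns $V-B$ if it wins. The Dutch auction is strategically equivalent to a first price auction~\cite{Kri09}, so the highest bid wins. Ties may be broken by any rule. We record abstention as a bid of zero, and the user's \emph{revenue} is the expected highest bid.

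\paragraph{Plans.}
Before the auction, each whitelisted solver, or \emph{insider}, picks a \emph{plan} $a$ from an arbitrary set. A plan has a finite cost and yields a private value with CDF $F_a$ of finite mean. Randomized plans count as plans. There are finitely many insiders, they are risk neutral, their draws are independent, and their plans are not observed by rivals. We call the set of plans, with their distributions and costs, a \emph{technology}.

Both kinds of cost in~\cite{CKPD24} fit this description. An effort level $e$ is a plan with distribution $F(\cdot,e)$. With a private entry cost drawn from $F_C$, a threshold $t$ is a plan with distribution $1-F_C(t)+F_C(t)F$ and cost $\int_0^tc\,dF_C(c)$. A plan may also be any rule that maps a private type to entry and effort decisions.

\paragraph{Outsiders.}
Only insiders bid in the \emph{closed} market. In the \emph{open} market they are joined by \emph{outsiders}, whose highest bid has CDF $O$ and is independent of the insiders' values and bids. We assume nothing else about outsiders. They may collude, hold many identities, or bid at a loss. An \emph{equilibrium} is a profile in which every insider's plan and bidding rule are optimal. Our bounds apply to every pair of equilibria meeting the stated conditions, and we do not study existence.

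\paragraph{Congestion.}
A superscript $0$ marks the closed market, so the two revenues are $R^0$ and $R$. Holding rivals' strategies fixed, plan $a$ costs insider $i$ an amount $c_i^0(a)$ in the closed market and $c_i(a)\ge c_i^0(a)$ in the open market. If $a_i^0$ is its closed-market plan, we define the \emph{congestion bill}
\[
\Delta=\sum_i\big(c_i(a_i^0)-c_i^0(a_i^0)\big).
\]
This is the extra amount that insiders would need to keep investing as before. Without congestion, $\Delta=0$.

\subsection{Dutch auctions with investment}

\paragraph{Interim profits.}
Let $F_i$ and $H_i$ be the CDFs of insider $i$'s value and bid. Let $G_i$ be the CDF of its rivals' highest bid, so that $T=G_iH_i$ is the CDF of the highest bid overall. Define
\[
u_i(v)=\max_{0\le b\le v}\,(v-b)G_i(b)=\sup_{b\ge0}\,(v-b)G_i(b).
\]
The maximum is attained by upper semicontinuity. The function $u_i$ is convex with $u_i(0)=0$, and $G_i(b)$ is a subgradient at $v$ for every maximizer $b$. We write $x_i(v)\in[0,1]$ for its right derivative.

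An insider can break any tie by bidding slightly more, so $u_i(v)$ is the supremum of its profits at value $v$. In equilibrium, therefore:
\begin{itemize}
\item[(E1)] Almost surely, $B_i$ is a maximizer at $V_i$.
\item[(E2)] Almost surely, an insider with $u_i(V_i)>0$ wins whenever no rival bids more.
\item[(E3)] The plan maximizes $\int_0^\infty x_i(1-F_a)\,dv-c_i(a)$, where the integral is $\E_{V\sim F_a}u_i(V)$.
\end{itemize}
If insider $i$ uses the same strategy as another insider, then
\begin{equation}\label{eq:noatom}
\Prob(B_i=b<V_i)=0\quad\text{whenever }T(b)>0.
\end{equation}
Otherwise the two would tie for the highest bid at a profit with positive probability, contradicting (E2).

\paragraph{Revealed preference.}
In each market, insider $i$ could have used its plan from the other. Adding the two inequalities from (E3), using $c_i\ge c_i^0$, and summing over insiders gives
\begin{equation}\label{eq:rp}
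\sum_i\int_0^\infty(x_i-x_i^0)(F_i^0-F_i)\,dv\ \ge\ -\Delta .
\end{equation}
This is all that our three main bounds use about the technology.

\paragraph{From profits to bids.}
Let $G$ be any bid CDF, with $u$ and $x$ defined from it as above. Put $\lb(0)=0$ and, for $0<y\le1$,
\begin{equation}\label{eq:lb}
\lb(y)=\sup_{v\ge0}\Big(v-\frac{u(v)}y\Big)=\int_0^\infty\Big(1-\frac{x(v)}y\Big)^+dv .
\end{equation}
The two expressions agree because $x$ is nondecreasing. If $G(b)\ge y$, then $u(v)\ge(v-b)y$ for all $v$, so $b\ge\lb(y)$. This is the threshold bound of~\cite{HHT14}, applied at all values at once. A draw from $G$ can be written as $G^{-1}(U)$ with $U$ uniform on $[0,1]$, and it is then at least $\lb(U)$. Its mean is thus at least
\begin{equation}\label{eq:psi}
\int_0^1\lb(y)\,dy=\int_0^\infty\psi(x(v))\,dv,\qquad\psi(x)=1-x+x\ln x=\int_x^1(-\ln y)\,dy,
\end{equation}
where $0\ln0=0$.

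\paragraph{Revenue.}
For tight constants we must also count the insider's own bid. With $m=k-1$, define for $o,s\in[0,1]$
\[
\phi_k(o,s)=1-os^m\big(1+m(1-s)-\ln o\big),\qquad
\phi_k(s):=\phi_k(1,s)=\int_s^1k(1-t)\,d(t^m).
\]

\begin{lemma}\label{lem:rev}
Suppose that $k\ge2$ insiders use the same equilibrium strategy, with value CDF $F$. There is a function $o$ with values in $[0,1]$ such that $x=oF^{m}$ almost everywhere and
\[
R\ge\int_0^\infty\phi_k\big(o(v),F(v)\big)\,dv.
\]
Without outsiders, this holds with $o=1$ and with equality.
\end{lemma}

\begin{proof}
We drop indices, so $G=OH^m$. Let $(V,B)$ be one insider's value and bid, and let $Y=G(B)$. Its rivals' highest bid is $G^{-1}(U)$, with $U$ independent of $Y$. The winning bid is at least $\lb(\max\{U,Y\})$, so by~\eqref{eq:lb},
\[
R\ge\int_0^\infty I(v)\,dv,\qquad I(v)=\E\Big(1-\frac{x(v)}{\max\{U,Y\}}\Big)^+.
\]
Fix $v>0$ at which $x$ and $F$ are continuous. If $x(v)=0$, take $o=0$, which gives $I(v)=1=\phi_k(0,F(v))$. Otherwise write $x=x(v)$ and let $\beta$ be a maximizer at $v$. Then $\beta<v$ and $G(\beta)=x>0$, so $T(\beta)>0$ as well.

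We claim that $H(\beta)=F(v)$. If $V<v$, monotonicity of subgradients gives $G(B)\le G(\beta)$. A bid $B>\beta$ would then be strictly worse than $\beta$, so $B\le\beta$. If $V>v$, then $G(B)\ge G(\beta)$. A bid $B<\beta$ would then beat $\beta$ at value $v$, and $B=\beta$ has probability zero by~\eqref{eq:noatom}. So $B>\beta$, which proves the claim.

Hence $x=oF(v)^m$ with $o=O(\beta)$. For $y\ge x$, the set $\{b:G(b)\le y\}$ is an interval containing $[0,\beta]$, and $G\ge oH^m$ from $\beta$ onward. So $\Prob(Y\le y)\le\min\{1,(y/o)^{1/m}\}$, and
\begin{align*}
I(v)&=\int_x^1\frac x{y^2}\big(1-y\Prob(Y\le y)\big)\,dy\\
&\ge1-x-x\int_x^o\Big(\frac yo\Big)^{1/m}\frac{dy}y-x\int_o^1\frac{dy}y=\phi_k(o,F(v)).
\end{align*}

Without outsiders, $O=1$. If $x(v)=0$, then all bids, and hence all values, are at least $v$, so $F(v)=0$ and we may again take $o=1$. Finally, revenue is the winner's expected value less the solvers' gross profits. It is therefore at most $\int\big(1-F^k-kF^m(1-F)\big)\,dv=\int\phi_k(F)\,dv$.
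\end{proof}

\subsection{Identical entrants}

We begin with the comparison made in~\cite{CKPD24}, in which the newcomers resemble the insiders.

\begin{theorem}\label{thm:identical}
Let $2\le k<n$. Suppose that the closed market has $k$ solvers and the open market has $n$, all with the same technology, and that both equilibria are symmetric. Then
\[
\Big(1-\frac1n\Big)R\ \ge\ \Big(1-\frac1k\Big)\Big(R^0-\frac{n-1}{n-k}\,\Delta\Big).
\]
For $\Delta=0$, the resulting bound on $R/R^0$ is tight for every $k$ and $n$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:rev} applies without outsiders to the $k$ solvers of the closed market and to all $n$ solvers of the open market. Appendix~\ref{app:identical} shows that, for $r,s\in[0,1]$,
\begin{equation}\label{eq:pw1}
\Big(1-\frac1n\Big)\phi_n(s)-\Big(1-\frac1k\Big)\phi_k(r)\ \ge\ \frac{(n-1)(k-1)}{n-k}\,(s^{n-1}-r^{k-1})(r-s).
\end{equation}
Set $s=F(v)$ and $r=F^0(v)$, integrate, and use~\eqref{eq:rp}, whose $k$ terms are equal.

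For tightness, let a solver either stay out or pay $1-\varepsilon$ for value $1$. With $j$ solvers, each stays out with probability $(1-\varepsilon)^{1/(j-1)}$. As $\varepsilon\to0$, the revenue times $1-1/j$ is asymptotic to $\varepsilon^2/2$ for every $j\ge2$.
\end{proof}

\subsection{Arbitrary entrants}

An open market cannot choose its entrants, so we now drop all restrictions on their behavior.

\begin{theorem}\label{thm:main}
Suppose that $k\ge2$ insiders have the same technology and, in each market, use a common equilibrium strategy. For any outsiders,
\[
R\ \ge\ \frac{3k-4}{4k-4}\,R^0-\Big(\frac32-\frac2k\Big)\Delta .
\]
For every $k$, the first coefficient cannot be increased, even if $\Delta=0$ and the outsiders are independent, rational bidders. Given the first coefficient, the second cannot be decreased.
\end{theorem}

\begin{proof}
Let $m=k-1$, $\gamma=(3m-1)/(4m)$, and $\lambda=2m\gamma=(3m-1)/2$. Appendix~\ref{app:main} shows that, for $o,r,s\in[0,1]$,
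\begin{equation}\label{eq:pw2}
\phi_k(o,s)-\gamma\,\phi_k(r)\ \ge\ \lambda\,(os^m-r^m)(r-s).
\end{equation}
Set $o=o(v)$, $s=F(v)$, and $r=F^0(v)$. By Lemma~\ref{lem:rev} and~\eqref{eq:rp},
\[
R-\gamma R^0\ \ge\ \lambda\int_0^\infty(x-x^0)(F^0-F)\,dv\ \ge\ -\frac\lambda k\,\Delta ,
\]
which is the stated bound. Appendix~\ref{app:tight} proves tightness.
\end{proof}

\paragraph{Discussion.}
The worst case in Appendix~\ref{app:tight} comes from economies of scope. Insiders can buy one system that finds both ordinary improvements and rare, large ones. Outsiders compete only for the large ones, and bid just enough to make the system unprofitable. The insiders abandon it, and the user also loses competition for the ordinary improvements. This loss persists for large $k$, whereas the loss in Theorem~\ref{thm:identical} vanishes.

The theorem also gives a test for claims about congestion. For example, if a whitelist of ten identical solvers doubles the user's price improvement, then opening the market must create a congestion bill of at least $0.17R^0$.

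\section{Heterogeneous whitelists}\label{sec:hetero}

We now let insiders have different technologies and play asymmetric equilibria. Such equilibria rarely have closed forms and can be inefficient. We handle them by comparing every insider with one fictitious solver who bids against the whole market.

\subsection{Market shares}

\paragraph{A dominant insider.}
Some assumption is necessary. Let $L\ge4$. Insider 1 can pay $L-3/2$ for value $L$, and insider 2 has value $1$ for free. In the closed market, it is an equilibrium for insider 1 to invest and bid $1$ while insider 2 bids uniformly on $[0,1]$. Thus $R^0=1$.

Add two outsiders who each have value $L$ with probability $2/L$ and otherwise abstain. Let each bid with CDF $J(b)=(L-2)/(L-b)$ on $[0,2]$. Insider 1 could gross at most $L-2$, so it stays out. Insider 2 bids zero, because $(1-b)J(b)^2$ is decreasing. The outsiders are best responding as well, and $R=4/L$. So $R/R^0\to0$ with no congestion.

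\paragraph{Diffuse equilibria.}
Fix $0<\sigma<1$ and write $\theta=1-\sigma$. We call an equilibrium \emph{$\sigma$-diffuse} if:
\begin{itemize}
\item[(D1)] Every insider satisfies~\eqref{eq:noatom}.
\item[(D2)] For every insider, $G_i=T^{\theta}N_i$ for a nondecreasing function $N_i$ with values in $[0,1]$.
\item[(D3)] If the market is closed, $\sum_i(1-H_i(b))\ge1/\sigma$ whenever $T(b)=0$.
\end{itemize}
Condition (D2) says that no insider has a share above $\sigma$ at any price, and the other two deal with atoms. The outsiders' shares are unrestricted. Appendix~\ref{app:diffuse} verifies the conditions in two cases:
\begin{enumerate}
\item[(a)] Every insider shares its strategy with at least $k-1\ge1$ others, and $\sigma=1/k$. The whitelist may contain any number of such classes.
\item[(b)] Positive bids have no atoms, no insider with a positive value wins with a zero bid, and, given any positive winning bid, each insider is the winner with probability at most $\sigma$.
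\end{enumerate}

\begin{theorem}\label{thm:hetero}
If the closed and open equilibria are both $\sigma$-diffuse, then for any technologies and any outsiders,
\[
R\ \ge\ \max\Big\{\frac34-9\sigma,\ \frac{(1-\sigma)^5}{18}\Big\}\,R^0-\frac32\,\Delta .
\]
\end{theorem}

The examples for Theorem~\ref{thm:main} are $(1/k)$-diffuse, so the best coefficient is $3/4-\Theta(\sigma)$ as $\sigma\to0$. We do not claim that the bound is sharp for fixed $\sigma$. The rest of this section proves the theorem. We may assume that $R<\infty$.

\subsection{A shadow solver}

In this section, unindexed $u$ and $x$ belong to a \emph{shadow solver} who faces $T$. That is, $u(v)=\max_{0\le b\le v}(v-b)T(b)$, and $x$ is its right derivative. Note that $u\le u_i$. Let $\beta(v)$ be the largest maximizer, and let $b_{\min}=\inf\{b:T(b)>0\}$.

The function $\beta$ is nondecreasing, since raising $v$ favors higher bids. We have $\beta(v)=v$ for $v\le b_{\min}$, while $\beta(v)<v$ and $T(\beta(v))>0$ for $v>b_{\min}$. Outside a countable set, $x(v)=T(\beta(v))$.

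\begin{lemma}\label{lem:compare}
Let $B$ be a maximizer for insider $i$ at value $V$. If $V\le v$, then $B\le\beta(v)$. If $\theta V>v>b_{\min}$, then $B\ge\beta(v)$.
\end{lemma}

\begin{proof}
Write $\beta=\beta(v)$. Suppose that $V\le v$ and $B>\beta$. Multiplying $(V-B)G_i(B)\ge(V-\beta)G_i(\beta)$ by $H_i(B)\ge H_i(\beta)$ gives $(V-B)T(B)\ge(V-\beta)T(\beta)$. This remains true with $v$ in place of $V$, which contradicts the maximality of $\beta$.

Suppose that $\theta V>v>b_{\min}$ and $B<\beta$. Then $u_i(V)>0$, so $G_i(B)>0$, and $T(B)>0$ by (D2). Using (D2) and the optimality of $\beta$,
\[
\frac{G_i(\beta)}{G_i(B)}\ge\Big(\frac{T(\beta)}{T(B)}\Big)^\theta\ge\Big(\frac{v-B}{v-\beta}\Big)^\theta>\frac{V-B}{V-\beta}.
\]
The last step integrates $\theta/(v-b)>1/(V-b)$ over $[B,\beta]$. This contradicts the optimality of $B$.
\end{proof}

\paragraph{Shadow values.}
Let $\nu(b)=\sup\{v:\beta(v)<b\}$, with $\sup\emptyset=0$, so that
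\[
\nu(b)>v\ \Longrightarrow\ b>\beta(v)\ \Longrightarrow\ \nu(b)\ge v.
\]
Put $W_i=\nu(B_i)$ and $W=\nu(B^*)$, where $B^*$ is the highest bid. Then $W$ has CDF $x$, and $\Prob(W_i>v)=1-H_i(\beta(v))$ for almost every $v$. Almost surely,
\begin{equation}\label{eq:W}
W_i\le V_i,\qquad\text{and}\qquad W_i\ge\theta V_i\ \text{ if }u_i(V_i)>0 .
\end{equation}
The first inequality follows from $B_i\le\beta(V_i)$. For the second, it suffices that $B_i>\beta(v)$ for every rational $v<\theta V_i$ other than $b_{\min}$. For $v>b_{\min}$ this follows from Lemma~\ref{lem:compare} and (D1). For $v<b_{\min}$ it holds because $T(B_i)>0$ by (D2).

Lemma~\ref{lem:compare} and the inequalities $T\le G_i\le T^\theta$ also give, for almost every $v$,
\begin{equation}\label{eq:sandwich}
x(\theta v)\le x_i(v)\le x(v)^\theta .
\end{equation}

\paragraph{Shadow revenue.}
Let $\Psi=\int_0^\infty\psi(x(v))\,dv$ and $f=1-x$, and write $\|\cdot\|$ for the norm of $L^2[0,\infty)$. We have
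\begin{equation}\label{eq:Psi}
\tfrac12\|f\|^2\le\Psi\le\|f\|^2,\qquad \Psi\le R,\qquad\theta R^0\le\Psi^0\le R^0 .
\end{equation}
The first pair holds in both markets because $(1-x)^2/2\le\psi(x)\le(1-x)^2$. The upper bounds by revenue follow from~\eqref{eq:psi}. The inequality $\theta R^0\le\Psi^0$ is proved in Appendix~\ref{app:diffuse}.

\subsection{Revenue bounds}

\paragraph{Any share below one.}
Let $q_i=1-F_i$. An insider with value above $v$ wins at a profit with probability at least $x_i(v)$. When it does so, $W>\theta v$ by~\eqref{eq:W}. Hence $\sum_iq_i(v)x_i(v)\le f(\theta v)$, and likewise in the closed market. There we also have $W^0\le\max_iV_i^0$, so $\sum_iq_i^0(v)\ge f^0(v)$.

By~\eqref{eq:sandwich} and the inequality $1-y^\theta\ge\theta(1-y)$, for almost every $v$,
\begin{align*}
\sum_i(x_i-x_i^0)(q_i-q_i^0)
&\le\sum_i\Big(q_ix_i(1-x_i^0)+q_i^0x_i^0(1-x_i)-q_i^0x_i(1-x_i^0)\Big)\\
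&\le2f(\theta v)f^0(\theta v)-\theta f^0(v)^2\big(1-f(\theta v)\big)\\
&\le3f(\theta v)f^0(\theta v)-\theta f^0(v)^2 .
\end{align*}
Integrating and applying~\eqref{eq:rp},
\[
-\Delta\le\frac3\theta\|f\|\|f^0\|-\theta\|f^0\|^2\le\frac9{2\theta^3}\|f\|^2-\frac\theta2\|f^0\|^2 .
\]
With~\eqref{eq:Psi}, this gives $R\ge\theta^5R^0/18-\Delta/9$.

\paragraph{Small shares.}
We now replace values by shadow values in~\eqref{eq:rp} and bound the error. We claim that, almost surely,
\begin{equation}\label{eq:err}
(u_i-u_i^0)(V_i)\le(u-u^0)(W_i)+\mathbf 1\{u_i(V_i)>0\}\,G_i(B_i)\,W_i\Big(-\sigma\ln T(B_i)+\frac\sigma\theta f^0(W_i)\Big).
\end{equation}
If $u_i(V_i)=0$, this follows from $u_i^0(V_i)\ge u^0(W_i)$. Otherwise, evaluating all CDFs at $B_i$,
\begin{align*}
u_i(V_i)&=(W_i-B_i)T+(W_i-B_i)G_i(1-H_i)+(V_i-W_i)G_i,\\
u_i^0(V_i)&\ge u^0(V_i)\ge u^0(W_i)+(V_i-W_i)\,x^0(W_i).
\end{align*}
Here $(W_i-B_i)T\le u(W_i)$, and (D2) gives $1-H_i\le1-T^\sigma\le-\sigma\ln T$. Also $G_i-x^0\le G_if^0$, and $0\le V_i-W_i\le\sigma W_i/\theta$ by~\eqref{eq:W}. Subtracting the two lines proves~\eqref{eq:err}.

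By (E2), $\mathbf 1\{u_i(V_i)>0\}G_i(B_i)$ is the conditional probability that $i$ wins at a profit. The expected error terms therefore sum to at most
\[
\sigma\E[-W\ln T(B^*)]+\frac\sigma\theta\E[Wf^0(W)].
\]
Write $B^*=T^{-1}(U)$. Then $T(B^*)\ge U$, and $W>v$ implies $U>T(\beta(v))$. So the first expectation is at most $\int_0^\infty\int_{x(v)}^1(-\ln y)\,dy\,dv=\Psi$. The same estimates hold with the markets exchanged. Taking $W$ and $W^0$ independent,
\[
\E[Wf^0(W)]+\E[W^0f(W^0)]\le\E\min\{W,W^0\}=\int_0^\infty ff^0\,dv\le\Psi+\Psi^0 .
\]

The left side of~\eqref{eq:rp} equals $\sum_i\big(\E(u_i-u_i^0)(V_i)+\E(u_i^0-u_i)(V_i^0)\big)$. With $Q(v)=\sum_i\Prob(W_i>v)$ and $\zeta=\sigma+\sigma/\theta$, we obtain
\begin{equation}\label{eq:rp2}
\int_0^\infty(x-x^0)(Q-Q^0)\,dv\ \ge\ -\Delta-\zeta(\Psi+\Psi^0).
\end{equation}
Appendix~\ref{app:diffuse} shows that, almost everywhere,
\begin{equation}\label{eq:pw3}
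\tfrac32(x-x^0)(Q-Q^0)\le\psi(x)-\big(\tfrac34-3\sigma\big)\psi(x^0).
\end{equation}
If $\Psi\le\frac34\Psi^0$, then~\eqref{eq:rp2} and~\eqref{eq:pw3} give
\[
\Psi\ge\big(\tfrac34-3\sigma-\tfrac{21}8\zeta\big)\Psi^0-\tfrac32\Delta ,
\]
and otherwise this inequality is immediate. Since $\theta\zeta\le2\sigma$, the coefficient of $\Psi^0$ times $\theta$ is at least $3/4-9\sigma$. When $3/4-9\sigma$ is positive, \eqref{eq:Psi} yields $R\ge(3/4-9\sigma)R^0-3\Delta/2$, and when it is not, that bound is trivial. This proves Theorem~\ref{thm:hetero}. \qed

\section{Model Extensions}

\paragraph{Many intents and common shocks.}
A solver's infrastructure serves orders in many assets, and prices share common shocks. Suppose that a public state $\omega$, describing the order and market conditions, is revealed after plans are chosen and before bids are made. Its distribution is the same in both markets. A plan now has one cost and a value distribution for every $\omega$, with finite overall mean. We require independence and diffuseness only conditionally on $\omega$.

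Inequality~\eqref{eq:rp} then holds in expectation over $\omega$. Each of our proofs bounds its left side by a fixed linear combination of $R$ and $R^0$, and these bounds hold state by state. All three theorems therefore hold unchanged, with arbitrary economies of scope across orders.

\paragraph{Concentrated open markets.}
The authors of~\cite{CKPD24} also ask how concentration affects users. Our bounds give an answer in the spirit of contestable markets~\cite{BPW82}. Let the active solvers behave arbitrarily; a single one may win every order. Suppose only that an idle solver, whose draws are independent of their bids, has no profitable plan. Then for each of its plans $a$ and every $k\ge2$,
\[
R\ \ge\ \Big(1-\frac1k\Big)\Big(\int_0^\infty(1-F_a^k)\,dv-k\,c(a)\Big).
\]
The last factor is the entire surplus that $k$ such solvers could produce with plan $a$.

To prove this, let $x$ be as for the shadow solver, so that $c(a)\ge\int x(1-F_a)\,dv$. With $m=k-1$, the maximum of $1-s^k-kx(1-s)$ over $s\in[0,1]$ is $\phi_k(x^{1/m})$. Moreover,
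\[
\Big(1-\frac1k\Big)\phi_k(x^{1/m})=\int_x^1m(1-y^{1/m})\,dy\le\psi(x).
\]
Integrating over $v$ and applying~\eqref{eq:psi} completes the argument.

\section{Conclusion}

We bounded what a user can lose when a Dutch auction for intents is opened to all solvers. For a symmetric whitelist without congestion, the worst case is exactly a fraction $k/(4k-4)$ of the price improvement. For heterogeneous whitelists with small shares it approaches one quarter. A case for a much larger gain from permissioning must therefore rest on the size of the congestion bill, on a whitelisted solver with a large share at some price, or on features outside our model.

Those features include partial fills, reserve prices above the public price, observable investments, and private information about common values. We leave them, and the sharp constant in Theorem~\ref{thm:hetero} for fixed $\sigma$, to future work.

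\appendix

\section{The inequality for identical entrants}\label{app:identical}

We prove~\eqref{eq:pw1}. Let $m=k-1$, $\kappa=(n-1)/m>1$, and $z=s^\kappa$, so that $s^{n-1}=z^m$. Define $h(t)=\kappa(1-t^{1/\kappa})-(1-t)$, which is nonnegative on $[0,1]$ by Bernoulli's inequality. A change of variables gives
\[
\Big(1-\frac1n\Big)\phi_n(s)=m\int_z^1\big(1-t+h(t)\big)\,d(t^m),\qquad
\Big(1-\frac1k\Big)\phi_k(r)=m\int_r^1(1-t)\,d(t^m).
\]
After division by $m$, inequality~\eqref{eq:pw1} reads
\begin{equation}\label{eq:A}
\int_z^1h(t)\,d(t^m)\ \ge\ \int_r^z(1-t)\,d(t^m)-\frac\kappa{\kappa-1}(z^m-r^m)(s-r).
\end{equation}
Put $d=z-r$, and note that $(\kappa-1)(1-z)-\kappa(s-z)=h(z)$.

If $d<0$, the integral on the right is at most $(z^m-r^m)(1-r)$. The right side is then at most $(z^m-r^m)(h(z)-d)/(\kappa-1)\le0$, and we are done.

If $d\ge0$, that integral is at most $(z^m-r^m)(1-z+d/2)$, because the density $mt^{m-1}$ is nondecreasing. Since $z^m-r^m\le mz^{m-1}d$, the right side of~\eqref{eq:A} is at most
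\[
\frac{z^m-r^m}{\kappa-1}\Big(h(z)-\frac{\kappa+1}2\,d\Big)\le mz^{m-1}\,\frac{h(z)^2}{2(\kappa^2-1)} .
\]
The left side is at least $mz^{m-1}\int_z^1h(t)\,dt$. It remains to show that
\[
K(z)=\int_z^1h(t)\,dt-\frac{h(z)^2}{2(\kappa^2-1)}\ge0 .
\]
We have $K(1)=0$. Also $K(0)=0$, since both terms equal $(\kappa-1)/(2\kappa+2)$. Finally, $K'(z)=h(z)(z^{1/\kappa-1}-\kappa^2)/(\kappa^2-1)$ is first nonnegative and then nonpositive. So $K\ge0$ on $[0,1]$.

\section{The inequality for arbitrary entrants}\label{app:main}

We prove~\eqref{eq:pw2}. Let $D$ be its left side minus its right side. We treat two boundary cases and then reduce to them.

\paragraph{The case $o=1$.}
Here $D=\phi_k(s)-\gamma\phi_k(r)+\lambda(s^m-r^m)(s-r)$. If $s\le r$, then $D\ge0$ because $\phi_k$ is nonnegative and decreasing. Otherwise let $d=s-r$ and $q=1-s$. As the density $mt^{m-1}$ is nondecreasing, $\phi_k(r)-\phi_k(s)\le k(s^m-r^m)(q+d/2)$. Using $\lambda=2m\gamma=2m-k/2$,
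\begin{align*}
\gamma\big(\phi_k(r)-\phi_k(s)\big)-\lambda(s^m-r^m)d
&\le\gamma(s^m-r^m)(kq-\lambda d)\\
&\le\gamma ms^{m-1}\frac{k^2q^2}{4\lambda}=\frac{k^2s^{m-1}q^2}8 .
\end{align*}
On the other hand, $1-\gamma=k/(4m)$ and $\phi_k(s)\ge kms^{m-1}q^2/2$. So the last expression is at most $(1-\gamma)\phi_k(s)$, which gives $D\ge0$.

\paragraph{The case $s=1$.}
Now let $q=1-r$. The minimum of $D$ over $o$ is attained at $o=e^{-\lambda q}$ and equals $1-e^{-\lambda q}-\gamma\phi_k(1-q)-\lambda q(1-q)^m$. This vanishes at $q=0$, and its derivative in $q$ is
\[
\lambda\Big(e^{-\lambda q}-(1-q)^{m-1}\big(1-\tfrac k2q\big)\Big).
\]
The derivative is nonnegative because $1-t\le e^{-t}$ and $m-1+k/2=\lambda$.

\paragraph{The general case.}
Fix $r$ and let $z=m(1-s)+\lambda(r-s)$. Then
\[
D=1-s^mo\,(1+z-\ln o)-\gamma\phi_k(r)+\lambda r^m(r-s),
\]
which is minimized at $o=\min\{1,e^z\}$. Let $s_0=(m+\lambda r)/(m+\lambda)\in[r,1]$. For $s\le s_0$ we have $z\ge0$, so the first case applies. For $s\in[s_0,1]$, the minimum and its derivative are
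\begin{align*}
E(s)&=1-s^me^z-\gamma\phi_k(r)+\lambda r^m(r-s),\\
E'(s)&=s^{m-1}e^z\big((m+\lambda)s-m\big)-\lambda r^m .
\end{align*}
The first term of $E'$ is log-concave in $s$, and at $s_0$ it equals $\lambda rs_0^{m-1}\ge\lambda r^m$. The set on which $E'\ge0$ is therefore an interval beginning at $s_0$. So $E$ is smallest at $s_0$ or at $1$, and these are the two cases above.

\section{Tight examples}\label{app:tight}

Keep $m$, $\gamma$, and $\lambda$ as above. Fix $w,\ell>0$ and an integer $N\ge2$. For small $\rho,\varepsilon>0$, put
\[
L=1+w/\rho^2\ge2,\qquad\eta=\rho\varepsilon,\qquad\delta=\ell\eta/(N-1).
\]
Values lie in $\{0,1,L\}$, and solvers with value $0$ abstain. Insiders have two plans and may mix them. The \emph{broad} plan has $\Prob(V\ge1)=\varepsilon$ and $\Prob(V=L)=\eta$. The \emph{narrow} plan is free, and gives value $1$ with probability $\gamma\varepsilon$ and $0$ otherwise. There are $N$ independent outsiders, each with value $L$ with probability $\delta$ and $0$ otherwise.

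\paragraph{Closed market.}
All insiders use the broad plan. Values $1$ and $L$ mix over consecutive bid intervals starting at zero, keeping $(1-b)H(b)^m$ and $(L-b)H(b)^m$ constant on the respective intervals. These bids are optimal because $(L-b)/(1-b)$ is increasing. By Lemma~\ref{lem:rev},
\begin{gather*}
u^0(1)=(1-\varepsilon)^m,\qquad u^0(L)-u^0(1)=(L-1)(1-\eta)^m,\\
R^0=\phi_k(1-\varepsilon)+(L-1)\phi_k(1-\eta).
\end{gather*}

\paragraph{Open market.}
All insiders use the narrow plan. Let $b_1=1-(1-\gamma\varepsilon)^m$. Insiders with value $1$ mix over $[0,b_1]$ so that $(1-b)H(b)^m=1-b_1$. Outsiders with value $L$ mix above $b_1$, and each outsider's bid CDF $J$ satisfies $(L-b)J(b)^{N-1}=(L-b_1)(1-\delta)^{N-1}$ until it reaches $1$.

An outsider's profit increases on $[0,b_1]$, so the outsiders are best responding. Above $b_1$, an insider with value $1$ earns $(1-b)J(b)^N$. Its logarithmic derivative is at most $-1/(1-b)+2/(L-b)\le0$, so the insiders' bids are optimal too. An insider who deviated and drew $L$ would bid the top of the support. Hence
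\[
u(1)=(1-b_1)(1-\delta)^N,\qquad u(L)=(L-b_1)(1-\delta)^{N-1}.
\]
Adding the expected highest bids of the two groups gives
\[
R\le\phi_k(1-\gamma\varepsilon)+L\,\phi_N(1-\delta)+N\delta b_1 .
\]

\paragraph{Costs.}
The gross advantage of the broad plan over the narrow one is
\[
A=(1-\gamma)\varepsilon\,u(1)+\eta\big(u(L)-u(1)\big),
\]
and $A^0$ is defined in the same way. Let the broad plan cost $A^0$ in the closed market and $\max\{A,A^0\}$ in the open market. Both profiles are then equilibria, and $\Delta=k(A-A^0)^+$.

\paragraph{Limits.}
Let $\varepsilon\to0$, then $\rho\to0$, and then $N\to\infty$. Since $\phi_j(1-q)\sim j(j-1)q^2/2$, the formulas above give
\begin{gather*}
\frac{R^0}{\varepsilon^2}\to\frac{km(1+w)}2,\qquad
\limsup\frac R{\varepsilon^2}\le\frac{km\gamma^2+w\ell^2}2,\\
\frac{A-A^0}{\varepsilon^2}\to m(1-\gamma)^2-w(\ell-m).
\end{gather*}
We use the identities $\lambda-m=m(2\gamma-1)$ and $\lambda^2=km\gamma^2/(1-\gamma)$.

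For $k\ge3$, take $w=(1-\gamma)^2/(2\gamma-1)$ and $\ell>\lambda$. The last limit is negative, so eventually $\Delta=0$. As $\ell\downarrow\lambda$, the bound on $R/R^0$ tends to $\gamma^2\big(1+w/(1-\gamma)\big)/(1+w)=\gamma$. For $k=2$, take $\ell=1+1/w$. Again $\Delta=0$ eventually, and the bound tends to $1/2=\gamma$ as $w\to\infty$.

For the second coefficient, take $\ell=\lambda$ and let $w\to0$. Then $\Delta/\varepsilon^2\to km(1-\gamma)^2$, while $(\gamma R^0-R)/\varepsilon^2$ is at least $km\gamma(1-\gamma)/2$ in the limit. The ratio of the latter to the former is $\gamma/(2-2\gamma)=3/2-2/k$.

\section{Diffuse equilibria}\label{app:diffuse}

\paragraph{Counting high bids.}
In either market, $\sum_i(1-H_i)\le-\ln T$. In the closed market we also have
\begin{equation}\label{eq:count}
\sum_i\big(1-H_i(b)\big)\ge\frac{1-T(b)^\sigma}\sigma .
\end{equation}
When $T(b)=0$, this is (D3). When $T(b)>0$, the numbers $-\ln H_i(b)$ sum to $-\ln T(b)$, and by (D2) each is at most $-\sigma\ln T(b)$. The concavity of $1-e^{-t}$ then gives~\eqref{eq:count}.

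\paragraph{The two sufficient conditions.}
In case (a), (D1) is~\eqref{eq:noatom}. Write $T=H_i^kZ$, where $Z$ is the product of the remaining CDFs. Then $G_i=T^{1-1/k}Z^{1/k}$, which is (D2). If $T(b)=0$ in the closed market, then $H_i(b)=0$ for at least $k$ insiders, which is (D3).

In case (b), (D1) follows from the assumptions on atoms and zero bids, with (E2). The share condition says that $G_i\,dH_i\le\sigma\,dT$ on $(0,\infty)$. Where $T>0$, this means that $N_i=T^\sigma/H_i$ is nondecreasing, and its limit at infinity is $1$. If $T$ vanishes somewhere, then $T(b)\to0$ as $b\downarrow b_{\min}$ by continuity. Taking this limit in $G_i\le T^\theta$ shows that $G_i=0$ wherever $T=0$, so (D2) holds with $N_i=0$ there. Taking it in~\eqref{eq:count}, which for $T>0$ used only (D2), gives (D3).

\paragraph{Proof that $\theta R^0\le\Psi^0$.}
We work in the closed market and drop superscripts. Define $\lb$ from $T$, and write $B^*=T^{-1}(U)$. By~\eqref{eq:psi}, it suffices to show that $\lb(U)\ge\theta B^*$ almost surely. Since $u(b_{\min})=0$, we have $\lb(U)\ge b_{\min}$, which covers the case $B^*=b_{\min}$.

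An insider who bids above $b_{\min}$ has $u_i(V_i)\ge u(V_i)>0$, and so bids below its value. By (D1), $T$ has no atoms above $b_{\min}$, and $U=T(B^*)$ there. It is now enough to show that $\lb(T(B))\ge\theta B$ whenever $B>b_{\min}$ is optimal for some insider $i$ at a value $B+\mu$ with $\mu>0$.

Let $v=B+\theta\mu$. For $b=B+d$ with $0\le d<\theta\mu$, condition (D2), the optimality of $B$, and Bernoulli's inequality give
\[
\frac{T(b)}{T(B)}\le\Big(\frac{G_i(b)}{G_i(B)}\Big)^{1/\theta}\le\Big(1-\frac d\mu\Big)^{-1/\theta}\le\frac{\theta\mu}{v-b}.
\]
For $b=B-d$ with $0\le d\le B$, we have $T(b)/T(B)\le G_i(b)/G_i(B)\le\mu/(\mu+d)$, so
\[
(v-b)\frac{T(b)}{T(B)}\le\theta\mu+\frac{\sigma d\mu}{\mu+d}\le\theta\mu+\sigma B .
\]
Thus $u(v)/T(B)\le\theta\mu+\sigma B$, and $\lb(T(B))\ge v-u(v)/T(B)\ge\theta B$.

\paragraph{Proof of~\eqref{eq:pw3}.}
Write $x=e^{-y}$ and $x^0=e^{-z}$ with $y,z\in[0,\infty]$, and let $g(t)=(1-e^{-\sigma t})/\sigma$. The counting bounds, applied at the shadow bids, give $0\le Q\le y$ and $g(z)\le Q^0\le z$. Define
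\[
P(y)=\psi(e^{-y})=\int_0^yte^{-t}\,dt\ \ge\ \tfrac12y^2e^{-y}.
\]
Let $D$ be the right side of~\eqref{eq:pw3} minus its left side. If $y=z$, then clearly $D\ge0$.

If $y>z$, the left side of~\eqref{eq:pw3} is at most $\frac32z(e^{-z}-e^{-y})$. Therefore
\[
D\ge\tfrac14P(z)+\int_z^y\big(t-\tfrac32z\big)e^{-t}\,dt\ge\tfrac14P(z)-\tfrac18z^2e^{-z}\ge0 .
\]

If $y<z$, the left side is at most $-\frac32(e^{-y}-e^{-z})(g(z)-y)$. The measure $e^{-t}dt=e^{-\theta t}dg(t)$ has a decreasing density in the variable $g$. The mean of $g$ over $[y,z]$ under this measure is thus at most $(g(y)+g(z))/2$. Since $t-\sigma t^2/2\le g(t)\le t$,
\[
(e^{-y}-e^{-z})(g(z)-y)\ge\int_y^z\big(2g(t)-g(y)-y\big)e^{-t}\,dt\ge\int_y^z(2t-2y-\sigma t^2)e^{-t}\,dt .
\]
Integration by parts gives $\int_0^zt^2e^{-t}\,dt\le2P(z)$. We conclude that
\[
D\ge\tfrac14P(y)+\int_y^z\big(\tfrac94t-3y\big)e^{-t}\,dt\ge\tfrac14P(y)-\tfrac18y^2e^{-y}\ge0 .
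\]

\end{document}
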